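# Factorization Machines with Sparse Feature Interactions: The Rank Needed to Match Quadratic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorization machines (FMs) store the weights of pairwise feature interactions in factorized form, and the triangle-inequality (TI) regularizer makes these weights sparse. Atarashi, Oyama, and Kurihara proved that TI-sparse FMs on $d$ features match $\ell_1$-regularized quadratic regression once the rank reaches $d(d-1)/2$. At that rank, however, the factorization saves nothing. In this paper, we determine the rank that is actually required. Without weight decay, the two optimal values agree at rank $d-1$, and no smaller rank suffices. With weight decay, the answer depends on the $\ell_1$ strength $c$ of the regression being matched. For an explicit sequence $c_1<c_2<\cdots$ with limit $c_\infty$, the required rank is $\Theta(d^{1+1/r})$ when $c_r\le c<c_{r+1}$, and exactly $d-1$ when $c\ge c_\infty$. The earlier guarantee is the endpoint $c=c_1$. We also treat sparse interaction matrices, and higher-order FMs, for which the required rank is asymptotically a hypergraph Turán number.

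## 1 Introduction

Factorization machines (FMs) [16] predict a target from products $x_ix_j$ of features. The weight of such a product is the inner product of two rows of a matrix $P\in\mathbb R^{d\times k}$. Quadratic regression (QR) gives each product its own weight instead. Evaluating an FM takes $O(dk)$ time, so the rank $k$ governs its cost.

To select interactions in FMs, Atarashi et al. [1] introduced the TI regularizer and justified it by an equivalence theorem. Let $\lambda_p$ be the strength of the weight decay and $\tilde\lambda_p$ that of the TI term. For $k\ge d(d-1)/2$, the optimal value of the FM is at most that of QR with $\ell_1$ strength $\tilde\lambda_p+2\lambda_p$. The two values are equal when $\lambda_p=0$. The proof spends one column of $P$ on each interaction, so the resulting matrix can have order $d^3$ entries. We know of no later improvement of this rank and no lower bound for it.

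In this paper, we find the smallest rank at which such a guarantee holds, for every $\ell_1$ strength $c$. The answer is exact in some ranges of $c$ and sharp up to a constant factor in the others. Our construction lets one column carry many interactions, and cancels the unwanted products with later columns. Our lower bound shows that every low-rank factorization pays for essentially the same cancellations.

Section 2 recalls the models and the earlier theorem. Section 3 states the main result. Section 4 gives the constructions, and Section 5 the lower bounds. Section 6 treats higher-order FMs, Section 7 discusses related work, and Section 8 concludes. The longer proofs are in Appendix A. Table 1 compares the results.

**Table 1.** Rank needed to match QR with $\ell_1$ strength $c$ on every dataset. The constants are defined in (3), and $\alpha=(c_2-c)/(c_2-c_1)$. The last four rows assume $\lambda_p,\tilde\lambda_p>0$.

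| Setting | Bound from [1] | This paper |
|---|---|---|
| $\lambda_p=0$, $c=\tilde\lambda_p$ (equal optimal values) | $\le\binom d2$ | $=d-1$ |
| $c=c_1=\tilde\lambda_p+2\lambda_p$ | $\le\binom d2$ | $=\binom d2$ |
| $c_1<c<c_2$ | $\le\binom d2$ | $\alpha\binom d2+O(d^{3/2})$ |
| $c_r\le c<c_{r+1}$ | $\le\binom d2$ | $\Theta(d^{1+1/r})$ |
| $c\ge c_\infty$ | $\le\binom d2$ | $=d-1$ |

**Notation.** Throughout, $d\ge2$ and $[d]=\{1,\dots,d\}$. The rows of $P$ are $p_i$, its columns are $p_{:,s}$, and $e_i$ is a standard basis vector. Matrix norms are entrywise. An *interaction matrix* $W$ is strictly upper triangular, so $\|W\|_1=\sum_{i<j}|w_{i,j}|$. We write $J$ for the interaction matrix with all weights $1$. We say that $P$ *represents* $W$ if $\langle p_i,p_j\rangle=w_{i,j}$ for all $i<j$. We abbreviate $a=\lambda_p\ge0$ and $b=\tilde\lambda_p\ge0$.

## 2 Factorization Machines and TI-sparse Factorization Machines

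### 2.1 Models and Objectives

The two predictors are
$$f_{\rm FM}(x)=\langle w,x\rangle+\sum_{i<j}\langle p_i,p_j\rangle x_ix_j,\qquad f_{\rm QR}(x)=\langle w,x\rangle+\sum_{i<j}w_{i,j}x_ix_j .$$
They coincide when $P$ represents $W$. The penalty on $P$ is
$$R(P)=a\|P\|_2^2+b\,\Omega_{\rm TI}(P),\qquad \Omega_{\rm TI}(P)=\sum_{s=1}^k\sum_{i<j}|p_{i,s}p_{j,s}|.$$
It is a sum over columns, and $R(p)$ denotes the penalty of a single column $p$. By the triangle inequality,
$$\Omega_{\rm TI}(P)\ge\|W\|_1\quad\text{whenever $P$ represents $W$.}\tag{1}$$

A *learning problem* consists of a dataset $\{(x_n,y_n)\}_{n=1}^N$, a continuous loss $\ell\ge0$, and a number $\lambda_w\ge0$. For a predictor $f$ with linear part $w$, let $L(f)=\frac1N\sum_n\ell(f(x_n),y_n)+\lambda_w\|w\|_2^2$. The optimal values are
$$V_{\rm FM}(k)=\inf_{w,\;P\in\mathbb R^{d\times k}}\{L(f_{\rm FM})+R(P)\},\qquad V_{\rm QR}(c)=\inf_{w,\;W}\{L(f_{\rm QR})+c\|W\|_1\}.$$

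### 2.2 The Known Equivalence

**Theorem 1 (Atarashi et al. [1]).** *If $k\ge\binom d2$, then $V_{\rm FM}(k)\le V_{\rm QR}(b+2a)$. If moreover $a=0$, then equality holds and the two problems have the same optimal predictors.*

The construction behind it uses, for each nonzero weight, the column
$$\sqrt{|w_{i,j}|}\,\bigl(e_i+\operatorname{sign}(w_{i,j})e_j\bigr),\tag{2}$$
whose penalty is $(b+2a)|w_{i,j}|$.

## 3 The Rank Needed to Match Quadratic Regression

### 3.1 Main Result

**Definition 2.** For $c\ge0$, let $k^*(d,c)$ be the least $k$ such that $V_{\rm FM}(k)\le V_{\rm QR}(c)$ for every learning problem on $d$ features. It is $\infty$ if there is no such $k$.

Appending zero columns shows that the inequality then holds for all $k\ge k^*(d,c)$. Theorem 1 says that $k^*(d,b+2a)\le\binom d2$. Define
$$F(c)=b+\sqrt{2a(b+c)},\quad c_1=b+2a,\quad c_{r+1}=F(c_r),\quad c_\infty=a+b+\sqrt{a^2+4ab}.\tag{3}$$
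If $ab=0$, all these constants equal $c_1$. If $ab>0$, then $F$ is strictly increasing, its only fixed point is $c_\infty$, and $c_1<c_2=b+2\sqrt{a(a+b)}<c_\infty$. Hence $c_r$ increases strictly to $c_\infty$.

**Theorem 3.** *For all $a,b\ge0$ and $d\ge2$:*

*(i) If $c<c_1$, then $k^*(d,c)=\infty$.*

*(ii) If $c\ge c_\infty$, then $k^*(d,c)=d-1$.*

*Suppose in addition that $a,b>0$.*

*(iii) If $c_1\le c<c_2$ and $\alpha=(c_2-c)/(c_2-c_1)$, then*
$$\alpha\tbinom d2\le k^*(d,c)\le\bigl\lceil\alpha\tbinom d2\bigr\rceil+d^{3/2}.$$
*Moreover, $k^*(d,c_1)=\binom d2$.*

*(iv) If $r\ge1$ and $c_r\le c<c_{r+1}$, then there is $\kappa=\kappa(a,b,c)>0$ such that*
$$\kappa\,d^{1+1/r}\le k^*(d,c)\le\tfrac r2\,d^{1+1/r}.$$

*All lower bounds hold already for the squared loss.*

The four cases cover every $(a,b,c)$. The exponent of the required rank is a step function of $c$, with values $2,\frac32,\frac43,\dots$ and finally $1$.

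For example, the regularizer $\sum_s\|p_{:,s}\|_1^2$ of [1] corresponds to $a=1$ and $b=2$. The strengths $4$, $5.46\ldots$, $5.86\ldots$, and $6$ are then matched at ranks of order $d^2$, $d^{3/2}$, $d^{4/3}$, and $d$, respectively.

### 3.2 Equivalence at Linear Rank

**Corollary 4.** *Let $b>0$ and $k\ge d-1$. For every learning problem,*
$$V_{\rm QR}(b)\le V_{\rm FM}(k)\le\Bigl(1+2\sqrt{a/b}+2a/b\Bigr)V_{\rm QR}(b).$$
*If $a=0$, the optimal values are therefore equal, and the following hold for every $\varepsilon>0$.*

- *Every optimal QR predictor is exactly the predictor of an $\varepsilon$-optimal FM of rank $k$.*
- *Every $\varepsilon$-optimal FM gives an $\varepsilon$-optimal QR predictor.*

*For $a=0$ and $k\le d-2$, the optimal values differ on some dataset.*

*Proof.* The first inequality follows from (1). For the second, use Theorem 3(ii), the bound $V_{\rm QR}(c_\infty)\le(c_\infty/b)V_{\rm QR}(b)$, and $c_\infty\le b+2a+2\sqrt{ab}$. The two statements on predictors follow from Proposition 7 below and from (1), respectively. The last claim is the lower bound in Theorem 3(ii). ∎

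When $a,\lambda_w>0$, the FM objective is coercive and its infimum is a minimum. When $a=0$, the $\varepsilon$ in Corollary 4 cannot be removed. Indeed, suppose that $P$ represents $-J$ and $\Omega_{\rm TI}(P)=\|J\|_1$. Then $p_{i,s}p_{j,s}\le0$ for all $s$ and all $i\ne j$. Each column thus has at most two nonzero entries, which forces $k\ge\binom d2$. So without weight decay, the quadratic rank of Theorem 1 is needed only to attain the infimum.

### 3.3 Reduction to Representations

**Lemma 5.** *(a) Suppose that for every $W$ and $\varepsilon>0$, some $P\in\mathbb R^{d\times k}$ represents $W$ with $R(P)\le c\|W\|_1+\varepsilon$. Then $k^*(d,c)\le k$.*

*(b) Suppose that $V_{\rm FM}(k)\le V_{\rm QR}(c)$ for every dataset, with the squared loss and a fixed $\lambda_w$. Then for every $W$ there are $P^{(t)}\in\mathbb R^{d\times k}$ with*
$$\langle p^{(t)}_i,p^{(t)}_j\rangle\to w_{i,j}\quad(i<j),\qquad\limsup_{t\to\infty}R(P^{(t)})\le c\|W\|_1.$$
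*If $a>0$, some $P\in\mathbb R^{d\times k}$ represents $W$ with $R(P)\le c\|W\|_1$.*

*Proof.* Part (a) holds because replacing $W$ by a representation does not change the predictor.

For (b), take the inputs $\pm t(e_i+e_j)$ with target $t^2w_{i,j}$, for all $i<j$. The QR with parameters $(0,W)$ fits them exactly, so $V_{\rm QR}(c)\le c\|W\|_1$. In the loss of an FM, the cross terms involving the linear part cancel between the two signs. Hence some $P^{(t)}$ satisfies
$$t^4\tbinom d2^{-1}\sum_{i<j}\bigl(\langle p^{(t)}_i,p^{(t)}_j\rangle-w_{i,j}\bigr)^2+R(P^{(t)})\le c\|W\|_1+1/t.$$
Let $t\to\infty$. If $a>0$, the sequence is bounded, and any limit point serves as $P$. ∎

## 4 Representations of Small Rank

### 4.1 Star Columns

One column can carry many interactions of a single feature $i$. It then also creates products among the partners of $i$, which we call *fill-in*. The next lemma bounds the penalty of the column together with the cost of cancelling its fill-in at price $c$ per unit.

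**Lemma 6.** *Let $a>0$, $c\ge c_1$, and $v\in\mathbb R^d$ with $v_i=0$. There is a column $p$, supported in $\{i\}\cup\operatorname{supp}(v)$, such that $p_ip_j=v_j$ for all $j\ne i$ and*
$$R(p)+c\,\phi\le F(c)\|v\|_1,\qquad\text{where }\ \phi=\sum_{j<j',\ j,j'\ne i}|p_jp_{j'}|.$$

*Proof.* If $v=0$, take $p=0$. Otherwise let $\sigma=\|v\|_1$ and $p=te_i+v/t$, where $t^2=\sigma\sqrt{(b+c)/(2a)}$. Then $\phi=(\sigma^2-\|v\|_2^2)/(2t^2)$. Since $b+c\ge2a$,
$$R(p)+c\phi=at^2+b\sigma+\frac{a\|v\|_2^2}{t^2}+(b+c)\phi\le at^2+b\sigma+\frac{(b+c)\sigma^2}{2t^2}=F(c)\sigma.\qquad∎$$

### 4.2 Elimination of One Feature at a Time

**Proposition 7.** *If $a>0$, every $W$ has a representation with $d-1$ columns and $R(P)\le c_\infty\|W\|_1$. If $a=0$, then for every $\varepsilon>0$ it has one with $d-1$ columns and $R(P)\le b\|W\|_1+\varepsilon$.*

*Proof.* Let $a>0$ and use induction on $d$, starting from the empty case $d=1$. Apply Lemma 6 with $i=1$, $c=c_\infty$, and $v$ the first row of $W$. The remaining weights $w_{j,j'}-p_jp_{j'}$, for $2\le j<j'$, have $\ell_1$ norm at most $\|W\|_1-\|v\|_1+\phi$. By induction they are represented by $d-2$ columns that vanish at feature $1$. Since $F(c_\infty)=c_\infty$, the total penalty is at most
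$$R(p)+c_\infty(\|W\|_1-\|v\|_1+\phi)\le c_\infty\|W\|_1.$$

For $a=0$, use the representation built for a small weight decay $a'>0$. Dropping the decay only lowers its penalty, and $c_\infty\to b$ as $a'\to0$. ∎

### 4.3 Recursive Blocks

In Proposition 7, fill-in creates further fill-in for up to $d$ rounds. Confining it to nested blocks reduces this to $r-1$ rounds.

**Proposition 8.** *Let $a>0$, let $q,r\ge1$ be integers, and let $d\le q^r$. Every $W$ has a representation with at most $r(q-1)d/2$ columns and $R(P)\le c_r\|W\|_1$. In particular, $\frac r2d^{1+1/r}$ columns suffice.*

*Proof.* For $r=1$, use the columns (2). There are at most $\binom d2\le(q-1)d/2$ of them.

For $r\ge2$, partition $[d]$ into possibly empty blocks with $|B_1|\le\dots\le|B_q|\le q^{r-1}$. Write $W=W^{\rm in}+W^{\rm out}$, separating the pairs inside a block from the pairs between blocks. For each $\beta<\gamma$ and $i\in B_\beta$, apply Lemma 6 with $c=c_{r-1}$ to the weights between $i$ and $B_\gamma$. Because the block sizes are nondecreasing, the number of these columns is
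$$\sum_\beta(q-\beta)|B_\beta|\le(q-1)d/2.$$
Together they represent $W^{\rm out}+Z$, where the fill-in $Z$ lies inside the blocks. Their total penalty $R_0$ satisfies
$$R_0+c_{r-1}\|Z\|_1\le c_r\|W^{\rm out}\|_1.$$

Now represent $W^{\rm in}-Z$ block by block, by induction. This takes at most $(r-1)(q-1)d/2$ columns, with penalty at most $c_{r-1}(\|W^{\rm in}\|_1+\|Z\|_1)$. The total penalty is at most $c_r\|W^{\rm out}\|_1+c_{r-1}\|W^{\rm in}\|_1\le c_r\|W\|_1$.

For the last assertion, take $q=\lceil d^{1/r}\rceil$. ∎

## 5 Lower Bounds on the Rank

In this section $a,b>0$. The following bound is nonasymptotic and settles the range of quadratic rank.

**Proposition 9.** *If $P\in\mathbb R^{d\times k}$ represents $-J$, then $R(P)\ge c_2\binom d2-(c_2-c_1)k$.*

For smaller ranks, we show that only a small fraction of the pairs can be produced at a price below $c_{r+1}$. Let
$$M=\frac{b+c_\infty}{\min\{a,b/2\}}.$$

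**Theorem 10.** *Let $r\ge1$, $0<\varepsilon\le1/2$, $d\ge1+1/\varepsilon$, and $k\le\varepsilon^4d^{1+1/r}/(2r)$. There is a family $\mathcal F$ of at most $(d+1)^{rk/\varepsilon}$ sets of pairs, each containing at most $3r\varepsilon\binom d2$ pairs, with the following property. Whenever $P\in\mathbb R^{d\times k}$ represents a matrix $W$ with nonpositive entries, some $C\in\mathcal F$ satisfies*
$$(1+Mr\varepsilon)\,R(P)\ge c_{r+1}\sum_{\{i,j\}\notin C}|w_{i,j}|.$$

Both results are proved by assigning prices to pairs (Appendices A.1–A.4). Theorem 3 follows from them and Section 4 (Appendix A.5).

The bound on $|\mathcal F|$ shows that the obstruction does not require a dense $W$. Let $k^*(d,n,c)$ be the least $k$ such that every $W$ with at most $n$ nonzero weights has a representation with $k$ columns and $R(P)\le c\|W\|_1$.

**Theorem 11.** *Let $a,b>0$ and $c_r\le c<c_{r+1}$. There is $\kappa'=\kappa'(a,b,c)>0$ such that, for all $d\ge2$ and $n\ge1$,*
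$$\kappa'\min\Bigl\{\frac n{\ln d},\,d^{1+1/r}\Bigr\}\le k^*(d,n,c)\le\min\Bigl\{n,\,\frac r2d^{1+1/r}\Bigr\}.$$

Up to a logarithm, the better of the two constructions (2) and Proposition 8 is thus optimal at every sparsity level.

## 6 Extension to Higher-order FMs

The order-$m$ part of a higher-order FM [7] is $\sum_Sw_S(P)\prod_{j\in S}x_j$, where $S$ ranges over the $m$-subsets of $[d]$. Its weights and its TI regularizer [1] are
$$w_S(P)=\sum_{s=1}^k\prod_{j\in S}p_{j,s},\qquad\Omega^m_{\rm TI}(P)=\sum_{s=1}^k\sum_S\prod_{j\in S}|p_{j,s}|.$$
No counterpart of Theorem 1 is given in [1] for $m\ge3$. The analogue of (2) would use $\binom dm$ columns.

Fix $b>0$ and omit weight decay. We compare this model, with penalty $b\,\Omega^m_{\rm TI}(P)$, to the model with free weights $W=(w_S)$ and penalty $b\|W\|_1$. Let $k_m(d)$ be the least rank at which their optimal values agree for every dataset and every continuous loss $\ell\ge0$.

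Let $T(d,m,m-1)$ be the Turán number: the least size of a family of $(m-1)$-subsets of $[d]$ such that every $m$-subset contains a member. For fixed $m$, the ratio $T(d,m,m-1)/\binom d{m-1}$ increases to a limit $\tau_m$ [13], and $\tau_m\ge1/(m-1)$ [8].

**Theorem 12.** *For $d\ge m\ge2$, we have $k_m(d)\le T(d,m,m-1)$. For fixed $m$ and $d\to\infty$,*
$$k_m(d)=(1-o(1))\,T(d,m,m-1)=(\tau_m+o(1))\tbinom d{m-1}.$$
*For all sufficiently large $d$, we have $k_3(d)=\lfloor(d-1)^2/4\rfloor$.*

Gao et al. [9], improving on Pikhurko [15], proved that $T(d,m,m-1)\le\frac4{m+1}\binom d{m-1}$. Consequently $k_m(d)\le\frac{4}{d-m+1}\binom dm$ for every order $m$. For $m=4$, the leading constant $\tau_4$ is the subject of Turán's tetrahedron conjecture, which predicts the value $4/9$.

## 7 Related Work

The closest result is Theorem 1 of Atarashi et al. [1], and its construction is the base case of Proposition 8. Bach et al. [2] and Haeffele and Vidal [12] studied the convex penalties that factorizations induce when the number of columns is large. Our results concern the induced penalty when the number of columns is limited.

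The columns (2) also appear in the decomposition of diagonally dominant matrices by Barker and Carlson [5]. Balan et al. [3] used them to minimize $\sum_s\|p_{:,s}\|_1^2$ over decompositions of such matrices. Both [3] and Bandeira et al. [4] considered this cost for Cholesky factors. The latter also proved a lower bound with a dual matrix, by separating large coordinates from small ones. In those works the diagonal is prescribed and the optimal cost is taken over any number of terms. Our star column is a Cholesky step with a freely chosen pivot. Our prices also form a dual matrix, but they must be adapted to the given columns in order to detect their number.

It is classical in factor analysis that prescribed off-diagonal entries can be realized at rank $d-1$, and that this rank can be necessary; see Guttman [11] and Shapiro [17]. The new part of Theorem 3(ii) is the control of the penalty at this rank. Recursive blocking with $r$ levels is a familiar source of $d^{1/r}$ trade-offs in data structures, as in Bentley and Saxe [6].

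The limit in the upper bound of Theorem 12 is a degeneration of the kind used for border rank. The supports that occur in its lower bound are the faces of the hypersimplex, known from torus orbit closures [10]. The averaging step there follows [13].

## 8 Conclusion

We have determined, up to constant factors, the rank at which TI-sparse FMs match $\ell_1$-regularized QR for every choice of regularization strengths. Without weight decay it is exactly $d-1$, in place of $d(d-1)/2$. With weight decay it passes through the orders $d^{1+1/r}$ at explicit thresholds.

These results concern optimal values and representations, and do not assert that a local search method finds them. We leave open (i) the leading constants in Theorem 3(iv) for $r\ge2$, (ii) the logarithmic gap in Theorem 11, and (iii) whether $k_m(d)$ equals the Turán number exactly for $m\ge4$.

## A Proofs

**Additional Notation.** In Appendices A.1–A.4 we assume $a,b>0$. Put $u_0=a$ and $u_l=(b+c_l)/2$ for $l\ge1$. By (3), for all $l\ge0$,
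$$c_{l+1}-b=2\sqrt{u_0u_l},\qquad u_{l+1}=b+\sqrt{a\,u_l}.\tag{4}$$
The sequence $u_l$ is increasing, so the ratio $u_{l+1}/u_l=b/u_l+\sqrt{a/u_l}$ is decreasing. Hence $u_{l+l'}/u_l\le u_{l'}/u_0$, that is,
$$u_0\,u_{l+l'}\le u_l\,u_{l'}\qquad(l,l'\ge0).\tag{5}$$

### A.1 Prices of Interactions

A *level function* on $U\subseteq[d]$ is a symmetric map $g:U\times U\to\{0,1,2,\dots\}$ that vanishes exactly on the diagonal. It gives the pair $\{i,j\}$ the price $c_{g(i,j)}$. For a column $p$, let $p_U$ be its restriction to $U$ and define
$$Q(p)=R(p_U)+\sum_{i<j,\ i,j\in U}c_{g(i,j)}\,p_ip_j.$$
Suppose that $P$ represents $W$ and all $w_{i,j}\le0$. Since $R(p_U)\le R(p)$, summing over the columns gives
$$R(P)\ge\sum_{i<j,\ i,j\in U}c_{g(i,j)}|w_{i,j}|+\sum_{s=1}^kQ(p_{:,s}).\tag{6}$$

Let $U_+$ and $U_-$ be the sets of indices in $U$ where $p$ is positive and negative, respectively. In $Q(p)$, the square $p_i^2$ has coefficient $u_0$. The term $|p_ip_j|$ has coefficient $b+c_{g(i,j)}=2u_{g(i,j)}$ if the signs agree, and $b-c_{g(i,j)}$ if they differ. Therefore
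$$Q(p)=\Sigma_++\Sigma_--\Sigma_\times,\tag{7}$$
where
$$\Sigma_\pm=\sum_{(i,j)\in U_\pm\times U_\pm}u_{g(i,j)}|p_ip_j|,\qquad\Sigma_\times=\sum_{i\in U_+,\ j\in U_-}(c_{g(i,j)}-b)|p_ip_j|.$$

### A.2 Proof of Proposition 9

In each column that has entries of both signs, mark one pair, formed by a largest entry and a smallest entry. At most $k$ pairs are marked. Take $U=[d]$, with $g=1$ on marked pairs and $g=2$ on all other pairs. By (6), it suffices to show that $Q(p)\ge0$ for each column $p$.

If $U_+$ or $U_-$ is empty, this is clear from (7). Otherwise let $X=\sum_{U_+}|p_i|$ and $Y=\sum_{U_-}|p_j|$. Let $\xi X$ and $\eta Y$ be the largest terms of these sums, so that $\xi,\eta\in(0,1]$. Since $u_1=a+b$ and $u_0=u_1-b$,
$$\Sigma_+\ge u_1X^2-b\sum_{U_+}p_i^2\ge(u_1-b\xi)X^2,\qquad\Sigma_-\ge(u_1-b\eta)Y^2.$$
The pair marked by $p$ has price $c_1$. By (4) and the concavity of the square root,
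$$\Sigma_\times\le2\sqrt a\,\bigl[(1-\xi\eta)\sqrt{u_1}+\xi\eta\sqrt{u_0}\bigr]XY\le2\sqrt{a(u_1-b\xi\eta)}\;XY.$$
Finally,
$$(u_1-b\xi)(u_1-b\eta)-a(u_1-b\xi\eta)=b\,u_1(1-\xi)(1-\eta)\ge0.$$
The arithmetic–geometric mean inequality now gives $\Sigma_++\Sigma_-\ge\Sigma_\times$. ∎

### A.3 Levels Adapted to the Columns

**Lemma 13.** *Let $r,\varepsilon,d,k$ be as in Theorem 10, and let $\mu_1,\dots,\mu_k$ be probability measures on $[d]$. There are a set $U\subseteq[d]$, a level function $g\le r+1$ on $U$, and maps $h_s:U\to\{0,\dots,r\}$ with the following properties.*

*(a) Let $C$ consist of the pairs that are not contained in $U$ or have level at most $r$. Then $|C|\le3r\varepsilon\binom d2$.*

*(b) For all $s$ and all $i,j\in U$, we have $g(i,j)\le h_s(i)+h_s(j)+1$.*

*(c) For every $s$, the set $\{(i,j)\in U\times U:g(i,j)<\max(h_s(i),h_s(j))\}$ has $\mu_s\otimes\mu_s$-measure at most $2r\varepsilon$.*

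*(d) As the measures vary, at most $(d+1)^{rk/\varepsilon}$ different sets $C$ occur.*

*Proof.* Put $\Delta=(\varepsilon(d-1))^{1/r}$. Then $\Delta\ge1$ and $\Delta\ge\varepsilon d^{1/r}/2$, so
$$rk\le\varepsilon^3d\,\Delta.\tag{8}$$

We construct sets $[d]=U_0\supseteq U_1\supseteq\dots\supseteq U_r$ and symmetric relations $G_l\subseteq U_l\times U_l$. Each neighborhood $G_l(i)=\{j:(i,j)\in G_l\}$ will have at most $\Delta^l$ elements. Let $G_0$ be the diagonal.

Suppose that $U_l$ and $G_l$ have been constructed, where $l<r$. For each $s$, build a set $S_{s,l}$ greedily. Start from the empty set, and add $G_l(i)$ as long as some $i\in U_l$ has $\mu_s(G_l(i)\setminus S_{s,l})>\varepsilon$. Each step adds mass greater than $\varepsilon$, so there are fewer than $1/\varepsilon$ steps. At the end,
$$|S_{s,l}|\le\Delta^l/\varepsilon,\qquad\mu_s(G_l(i)\setminus S_{s,l})\le\varepsilon\quad\text{for all }i\in U_l.\tag{9}$$
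Define the symmetric relation
$$H_{l+1}=\bigcup_{s=1}^k\ \bigcup_{l'=0}^{l}S_{s,l'}\times S_{s,l-l'}.$$
By (8) and (9), $|H_{l+1}|\le kr\Delta^l/\varepsilon^2\le\varepsilon d\Delta^{l+1}$. So at most $\varepsilon d$ features have more than $\Delta^{l+1}$ neighbors in $H_{l+1}$. Delete them from $U_l$ to obtain $U_{l+1}$, and let $G_{l+1}=H_{l+1}\cap(U_{l+1}\times U_{l+1})$. This completes the construction.

Set $U=U_r$. Let $g(i,j)$ be the least $l\le r$ with $(i,j)\in G_l$, or $r+1$ if there is none. Let $h_s(j)$ be the least $l\le r-1$ with $j\in S_{s,l}$, or $r$ if there is none.

(a) At most $r\varepsilon d$ features were deleted. They lie in at most $2r\varepsilon\binom d2$ pairs. The number of pairs in $U$ with level at most $r$ is at most
$$\tfrac d2(\Delta+\dots+\Delta^r)\le\tfrac d2\,r\Delta^r=r\varepsilon\tbinom d2.$$

(b) Let $l=h_s(i)+h_s(j)$. If $l\ge r$, the claim follows from $g\le r+1$. Otherwise $(i,j)\in S_{s,h_s(i)}\times S_{s,h_s(j)}\subseteq H_{l+1}$. Since $i,j\in U$, we get $(i,j)\in G_{l+1}$.

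(c) If $g(i,j)=l<h_s(j)$, then $l\le r-1$ and $j\in G_l(i)\setminus S_{s,l}$. For fixed $i$, these $j$ have mass at most $r\varepsilon$, by (9). The case $g(i,j)<h_s(i)$ is symmetric.

(d) The construction is determined by the features chosen in the greedy steps. These form $rk$ lists, each of length less than $1/\varepsilon$. Each list has at most $(d+1)^{1/\varepsilon}$ possible values. ∎

### A.4 Proof of Theorem 10

Apply Lemma 13 with $\mu_s(j)=|p_{j,s}|/\|p_{:,s}\|_1$, choosing $\mu_s$ arbitrarily for a zero column. Let $\mathcal F$ be the family of all sets $C$ that can occur in the lemma.

Fix a column $p=p_{:,s}$, write $h=h_s$, and put
$$X_\pm=\sum_{i\in U_\pm}\sqrt{u_{h(i)}}\,|p_i|.$$
For distinct $i,j\in U$, Lemma 13(b), (4), and (5) give
$$c_{g(i,j)}-b\le2\sqrt{u_0\,u_{h(i)+h(j)}}\le2\sqrt{u_{h(i)}u_{h(j)}}.$$
Hence $\Sigma_\times\le2X_+X_-$.

Outside the exceptional set of Lemma 13(c), we have $u_{g(i,j)}\ge\sqrt{u_{h(i)}u_{h(j)}}$. On that set, this inequality fails by at most $u_r$. Thus
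$$\Sigma_++\Sigma_-\ge X_+^2+X_-^2-2r\varepsilon\,u_r\|p\|_1^2.$$
Now $2u_r\le b+c_\infty$ and $R(p)\ge\min\{a,b/2\}\|p\|_1^2$. By (7),
$$Q(p)\ge(X_+-X_-)^2-Mr\varepsilon R(p)\ge-Mr\varepsilon R(p).$$
Insert this into (6). Every pair outside $C$ lies in $U$ and has price $c_{r+1}$, which proves the theorem. ∎

### A.5 Proof of Theorem 3

(i) Suppose that $k^*(d,c)<\infty$, and apply Lemma 5(b) to $W=-J$. Expanding $\|\sum_ip_i\|_2^2\ge0$ gives $\|P\|_2^2\ge-2\sum_{i<j}\langle p_i,p_j\rangle$. Together with (1), this yields
$$R(P)\ge-c_1\sum_{i<j}\langle p_i,p_j\rangle$$
for every $P$. Along $P^{(t)}$ the right side tends to $c_1\binom d2$, so $c\ge c_1$.

(ii) The upper bound follows from Proposition 7 and Lemma 5(a).

For the lower bound, Lemma 5(b) with $W=-J$ gives $p_1,\dots,p_d\in\mathbb R^k$ with pairwise negative inner products. Suppose that $p_1,\dots,p_{d-1}$ were linearly dependent. Then
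$$z=\sum_{i\in I}\gamma_ip_i=\sum_{j\in I'}\gamma_jp_j$$
for some disjoint $I,I'\subseteq[d-1]$ with $I\ne\emptyset$ and positive coefficients. The inner product of the two expressions gives $\|z\|_2^2\le0$, so $z=0$. This contradicts $\langle z,p_d\rangle<0$. Hence $k\ge d-1$.

(iii) By Lemma 5(b) and Proposition 9, $k=k^*(d,c)$ satisfies $c\binom d2\ge c_2\binom d2-(c_2-c_1)k$. This is the lower bound. For $c=c_1$ it matches Theorem 1.

For the upper bound, use (2) for the $\lceil\alpha\binom d2\rceil$ weights of largest modulus. They carry at least a fraction $\alpha$ of $\|W\|_1$. Represent the other weights by Proposition 8 with $r=2$, using at most $d^{3/2}$ columns. The penalty is at most
$$(\alpha c_1+(1-\alpha)c_2)\|W\|_1=c\|W\|_1,$$
and Lemma 5(a) applies.

(iv) The upper bound follows from Proposition 8 and Lemma 5(a).

For the lower bound, choose $\varepsilon\in(0,1/2]$ so small that
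$$c\,(1+Mr\varepsilon)<c_{r+1}(1-4r\varepsilon).\tag{10}$$
Let $d\ge1+1/\varepsilon$, and suppose that $k=k^*(d,c)\le\varepsilon^4d^{1+1/r}/(2r)$. By Lemma 5(b), some $P\in\mathbb R^{d\times k}$ represents $-J$ with $R(P)\le c\binom d2$. Theorem 10 then gives $c(1+Mr\varepsilon)\ge c_{r+1}(1-3r\varepsilon)$, contradicting (10). The finitely many smaller $d$ are covered by decreasing $\kappa$, since $k^*\ge1$. ∎

### A.6 Proof of Theorem 11

The upper bound follows from (2) and Proposition 8.

For the lower bound, take $\varepsilon$ as in (10) and $d\ge1+1/\varepsilon$. Suppose that
$$k\le\frac{\varepsilon^4d^{1+1/r}}{2r}\qquad\text{and}\qquad k<\frac{2r\varepsilon^3n}{\ln(d+1)}.$$
Draw $n$ pairs independently and uniformly, and let $-w_{i,j}$ be the number of times $\{i,j\}$ is drawn. Then $\|W\|_1=n$, and $W$ has at most $n$ nonzero weights.

Let $\mathcal F$ be the family of Theorem 10. For a fixed $C\in\mathcal F$, Hoeffding's inequality shows that more than $4r\varepsilon n$ draws fall in $C$ with probability at most $e^{-2r^2\varepsilon^2n}$. The second condition on $k$ gives $|\mathcal F|\,e^{-2r^2\varepsilon^2n}<1$. So some outcome $W$ satisfies
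$$\sum_{\{i,j\}\notin C}|w_{i,j}|\ge(1-4r\varepsilon)n\qquad\text{for all }C\in\mathcal F.$$
By Theorem 10 and (10), every representation of this $W$ with $k$ columns has $R(P)>c\|W\|_1$. Smaller $d$ are covered by decreasing $\kappa'$. ∎

### A.7 Proof of Theorem 12

For a column $p$, let $z(p)$ be the vector with coordinates $z_S(p)=\prod_{j\in S}p_j$, indexed by the $m$-sets $S$. Then
$$(w_S(P))_S=\sum_sz(p_{:,s}),\qquad\Omega^m_{\rm TI}(P)=\sum_s\|z(p_{:,s})\|_1.$$
By the triangle inequality, the optimal value of the factorized model is never below that of the free model. We write $\mathbf 1_A$ for the indicator vector of a set $A$.

**Upper bound.** Take a family attaining $T(d,m,m-1)$, and assign each $m$-set to one member that it contains. Fix $W$. For a member $A$, put $v_j=w_{A\cup\{j\}}$ if $j\notin A$ and $A\cup\{j\}$ is assigned to $A$, and $v_j=0$ otherwise. Use the column
$$p=t\mathbf 1_A+t^{1-m}v.$$
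Then $z_{A\cup\{j\}}(p)=v_j$ for $j\notin A$. If $|S\cap A|=i\le m-2$, then $z_S(p)=O(t^{\,i-(m-1)(m-i)})$, which tends to $0$ as $t\to\infty$. So $w_S(P)\to w_S$ for all $S$, and $\Omega^m_{\rm TI}(P)\to\|W\|_1$. Since the loss is continuous, the optimal values agree.

**A hard sign pattern.** Fix $m$, let $d$ be large, and put $K=\lceil3\log_2d\rceil$. We claim that there are weights $w_S\in\{\pm1\}$ with the following property.

> (∗) There are no disjoint sets $A',B'$ with $|A'|=m-2$ and $|B'|=K$, and signs $\theta$ and $(\theta_j)_{j\in B'}$, such that $w_{A'\cup\{i,j\}}=\theta\,\theta_i\theta_j$ for all distinct $i,j\in B'$.

Indeed, for independent uniform signs, (∗) fails with probability at most
$$d^{\,m-2+K}\,2^{K+1-\binom K2}\le2^{-K^2/6+O_m(K)}<1.$$

Fix such a $W$, and let $k=k_m(d)$. Consider the dataset with inputs $t\mathbf 1_S$ and targets $t^mw_S$, under the squared loss. As in Lemma 5(b), we obtain matrices $P^{(t)}$ with $w_S(P^{(t)})\to w_S$ and $\limsup\Omega^m_{\rm TI}(P^{(t)})\le\|W\|_1$.

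Pass to a subsequence along which each $z(p^{(t)}_{:,s})$ converges to a vector $z^s$. Then $\sum_sz^s=W$ and $\sum_s\|z^s\|_1\le\|W\|_1$. It follows that every nonzero $z^s_S$ has the sign of $w_S$, and that the supports of the $z^s$ cover all $m$-sets.

**Supports of the limits.** Fix $s$ with $z^s\ne0$, and write $p=p^{(t)}_{:,s}$. After passing to a further subsequence, we may assume that:

- the signs of the entries of $p$ do not depend on $t$;
- an ordering $|p_{j_1}|\ge\dots\ge|p_{j_d}|$ holds for all $t$, with $p_{j_m}\ne0$;
- each ratio $\rho_j=|p_j|/|p_{j_m}|$ converges in $[0,\infty]$.

Let $A$ be the set of $j$ with $\rho_j\to\infty$, and $B$ the set of $j$ for which $\rho_j$ has a finite positive limit. Let $S_0=\{j_1,\dots,j_m\}$. Then $A\subseteq S_0\subseteq A\cup B$ and $|A|\le m-1$. The coordinate $S_0$ of $z(p)$ has the largest modulus, so $z^s_{S_0}\ne0$. For every $S$,
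$$\frac{|z_S(p)|}{|z_{S_0}(p)|}=\frac{\prod_{j\in S\setminus S_0}\rho_j}{\prod_{j\in S_0\setminus S}\rho_j}.$$
The factors in the numerator are at most $1$, and those in the denominator are at least $1$. Hence $z^s_S\ne0$ exactly when $A\subseteq S\subseteq A\cup B$. For these $S$ we have $w_S=\prod_{j\in S}\operatorname{sign}(p_j)$.

If $|A|=m-1$, call $s$ a *star*. Every set in the support of $z^s$ then contains $A$.

If $|A|\le m-2$, then $|A\cup B|<K+m-2$. Otherwise we could extend $A$ inside $A\cup B$ to an $(m-2)$-set $A'$ and choose $K$ further elements of $B$ as $B'$, contradicting (∗). So a column that is not a star covers at most $\binom{K+m}m$ sets.

**Counting.** Let $\mathcal A$ be the family of the sets $A$ belonging to stars, and let $k'$ be the number of columns that are not stars. Let $\mathcal E$ be the family of $m$-sets that contain no member of $\mathcal A$. Then
$$|\mathcal A|\le k-k',\qquad|\mathcal E|\le k'\tbinom{K+m}m.\tag{11}$$
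Since $k\le\binom d{m-1}$, we have $|\mathcal E|=o(d^m)$.

Fix $n\ge m$, and choose a uniformly random $n$-subset $X$ of $[d]$. Take the members of $\mathcal A$ inside $X$, together with one $(m-1)$-subset of each member of $\mathcal E$ inside $X$. Every $m$-subset of $X$ contains one of these sets. Taking expectations,
$$T(n,m,m-1)\le k\,\frac{\binom n{m-1}}{\binom d{m-1}}+|\mathcal E|\,\frac{\binom nm}{\binom dm}.$$
Let $d\to\infty$ and then $n\to\infty$. This gives $\liminf_d k_m(d)/\binom d{m-1}\ge\tau_m$, which proves the asymptotic formula.

Finally, let $m=3$. By Mantel's theorem,
$$T(d,3,2)=\tbinom d2-\lfloor d^2/4\rfloor=\lfloor(d-1)^2/4\rfloor.$$
Suppose that $k$ is smaller than this. By (11), the graph of pairs outside $\mathcal A$ has $E\ge\lfloor d^2/4\rfloor+1+k'$ edges. Its triangles are exactly the members of $\mathcal E$. A graph with $d$ vertices and $E$ edges has at least $E(4E-d^2)/(3d)$ triangles [14]. Hence
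$$|\mathcal E|\ge\frac{d(4k'+3)}{12}>\frac{k'd}3.$$
This contradicts (11) as soon as $d/3\ge\binom{K+3}3$, which holds for all large $d$. ∎
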